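# Dimension Thresholds for Exact Conic Reformulations of the Single Source Localization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood source localization problem is equivalent to minimizing a nonconvex quadratic over a set that does not depend on the measured ranges. We ask whether further variables can turn it into an exact semidefinite program whose feasible set is still independent of the ranges. In dimension $n\ge3$ we prove that this is in general impossible, whatever the size of the program, even for a compact set of positive ranges. The counterexamples include an explicit array of 32 sensors in $\mathbb R^3$, with arbitrarily small relative range errors, and almost surely all sufficiently large uniformly random arrays in a box. The threshold is sharp: in the plane, one moment relaxation is exact on any given compact set of instances with positive ranges and sensors that do not all coincide. We also show that second-order cone formulations already fail for five sensors in the plane. Finally, for instances with finitely many minimizers, the moment hierarchy always converges finitely if and only if $n\le3$.

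**Keywords:** Single source localization, semidefinite lifts, second-order cone programming, moment relaxations, sums of squares.

**AMS Subject Classification:** 90C22, 90C23, 90C26, 14P10.

## 1 Introduction

Locating a source from its distances to known sensors is a basic task in wireless networks, acoustics and navigation. An array of sensors $a_1,\dots,a_m\in\mathbb R^n$ reports positive ranges $d_j=\|x-a_j\|+\varepsilon_j$ to an unknown point $x$. For independent centered Gaussian errors of equal variance, the maximum likelihood estimate solves

$$
f_d^*:=\min_{x\in\mathbb R^n}\Big\{f_d(x):=\sum_{j=1}^m(\|x-a_j\|-d_j)^2\Big\}.\tag{LS}
$$

Fitting squared ranges instead leads to a generalized trust region subproblem, which can be solved globally [1]. Problem (LS) is nonsmooth and nonconvex, and is usually treated by local iterations [2, 10] or by convex relaxations [1, 13].

Luke, Sabach, Teboulle and Zatlawey [10] removed the nonsmoothness without approximation. With one auxiliary vector per sensor, they wrote (LS) as the minimization of a quadratic over a fixed convex set. The quadratic is nonconvex, and their algorithm is guaranteed only to reach a critical point of this reformulation. They set semidefinite and second-order cone relaxations aside because these need not solve (LS). We study how far their reformulation can be improved: can more variables remove the nonconvexity too, while the ranges still enter only the objective?

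The earlier results that we know of concern particular relaxations. The standard semidefinite relaxation can be inexact [1]. The relaxations of [13] are tight in most of the experiments reported there. The moment hierarchy [9] converges finitely under nondegeneracy conditions at the minimizers [12], at an order that depends on the instance.

On the side of general theory, Scheiderer proved that closed convex hulls of semialgebraic curves have semidefinite representations [16], whereas every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has none [17]. Fawzi [6] separated semidefinite from second-order cone representability. These theorems do not decide our question, since the functions $f_d$ form a very restricted family. In fact the plane turns out to lie on the positive side.

Table 1 gives the answer in every dimension. In the two formulation columns, "yes" holds for every array whose sensors do not all coincide and every compact set of positive ranges. In the last column it holds for every instance with finitely many minimizers. Each "no" means that we construct a counterexample.

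| $n$ | Exact second-order cone formulation | Exact semidefinite formulation | Some moment relaxation is exact |
|---|---|---|---|
| $1$ | yes | yes | yes |
| $2$ | **no** (Theorem 4.2) | yes (Theorem 5.1) | yes |
| $3$ | no | **no** (Theorem 4.1) | yes (Theorem 5.2) |
| $\ge4$ | no | no | **no** (Theorem 4.3) |

Table 1: Exact reformulations of (LS) with a feasible set independent of the ranges.

All three lower bounds come from one construction. When the source is far from the array, $f_d$ has a nearly spherical valley. For a suitably balanced array, small relative changes of the ranges let us prescribe the low-order Taylor coefficients of $f_d$ along the valley. We can do so at every point of an open set, while keeping control of the global minimum. The positive results come from the identity $\Delta^2\|x\|=-(n-1)(n-3)\|x\|^{-3}$, which limits how degenerate a minimizer can be when $n\le3$.

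Section 2 defines exact formulations and Section 3 gives the construction. Section 4 proves the lower bounds, of which Theorem 4.1 is the main one. Section 5 shows that the thresholds are sharp, and Section 6 gives examples of balanced arrays.

We write $\mathcal S$ for the unit sphere of $\mathbb R^n$ and $\mathbf u=(u_1,\dots,u_m)$. "Minimizer" means global minimizer. The *corank* of a Hessian is the dimension of its kernel. We use semialgebraic choice and the fact that a semialgebraic function is analytic on a dense open set [3].

## 2 Exact Conic Reformulations of (LS)

Up to normalization, the objective of [10] is

$$
E_d(x,\mathbf u):=\sum_{j=1}^m\big(\|x-a_j\|^2-2d_j\langle u_j,x-a_j\rangle+d_j^2\big).
$$

Its minimum over $\|u_j\|\le1$ is $f_d(x)$. It is attained at $u_j(x):=(x-a_j)/\|x-a_j\|$, with any unit vector chosen when $x=a_j$. We may therefore impose $h_j(\mathbf u):=\|u_j\|^2-1=0$, as in [13].

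The *moment relaxation of order $r$* minimizes $L(E_d)$ over linear functionals $L$ on polynomials in $(x,\mathbf u)$ of degree at most $2r$. The constraints are $L(1)=1$, $L(p^2)\ge0$ and $L(\lambda h_j)=0$, for all polynomials $p,\lambda$ that respect the degree bound. The relaxation is *exact* if its value is $f_d^*$. This is the case whenever

$$
E_d-f_d^*=\sum_ip_i^2+\sum_j\lambda_jh_j\tag{2.1}
$$

with all terms of degree at most $2r$. Our lower bounds cover a much larger class of programs.

**Definition 2.1.** Fix an array and a set $D\subset\mathbb R^m_{++}$. An *exact semidefinite formulation on $D$* consists of an affine slice $Q$ of a cone of block diagonal positive semidefinite matrices, a map $X:\mathbb R^n\to Q$, and affine functions $\ell_d$ such that

$$
\ell_d(X(x))=f_d(x)\quad\text{and}\quad\inf_Q\ell_d=f_d^*\qquad(x\in\mathbb R^n,\ d\in D).
$$

It is a *second-order cone formulation* if all blocks have size at most two.

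Second-order cones of every dimension can be expressed with such blocks [6]. The set $Q$ may depend on the array and on $D$, and no regularity is required of $X$ or of $d\mapsto\ell_d$. A moment relaxation that is exact on $D$ is an example: $Q$ is the set of feasible moment matrices, and $X(x)$ is the rank one moment matrix of $(x,\mathbf u(x))$.

The following consequence is an instance of the factorization principle of [7], in the semialgebraic form used in [17].

**Proposition 2.1.** *Suppose that there is an exact formulation on $D$ with blocks of size at most $k$.*

1. *For each $d\in D$ there is a block diagonal $B_d\succeq0$ with $f_d(x)-f_d^*=\langle B_d,X(x)\rangle$ for all $x$.*
2. *There are linear spaces $U_1,\dots,U_N$ of semialgebraic functions on $\mathbb R^n$, each of dimension at most $k$, such that for every $d\in D$*
$$
f_d-f_d^*=\sum_{i=1}^N\phi_i^2\quad\text{for some }\phi_i\in U_i.\tag{2.2}
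$$

*Proof.* 1. Restrict each block to the range of the corresponding block of a relative interior point of $Q$. This loses no point of $Q$ and makes $Q$ strictly feasible. Semidefinite duality gives $B_d\succeq0$ with $\ell_d-f_d^*=\langle B_d,\cdot\rangle$ on $Q$.

2. The pairs $(B_d,f_d-f_d^*)$ span a finite-dimensional space. Hence the equations
$$
\langle B_d,YY^T\rangle=f_d(x)-f_d^*\qquad(d\in D)
$$
in $x$ and a block diagonal matrix $Y$ reduce to finitely many, and define a semialgebraic set. For each $x$ they have the solution $Y=X(x)^{1/2}$, so they have a semialgebraic solution $Y(x)$. Then $f_d(x)-f_d^*=\|B_d^{1/2}Y(x)\|_F^2$. Each entry of this product is a linear combination of the at most $k$ entries in one column of one block of $Y(x)$. ∎

## 3 A Construction of Degenerate Instances

In Sections 3 and 4 we assume $n\ge2$ and place the centroid of the array at the origin.

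**Definition 3.1.** The array is *$K$-balanced* if there are weights $p^*\in\mathbb R^m_{++}$ and a rotation invariant probability measure $\mu\ne\delta_0$ with finite moments such that, for every polynomial $P$ of degree at most $K$:

1. $\sum_jp_j^*P(a_j)=\int P\,d\mu$;
2. if $P$ vanishes at all sensors, then it vanishes on the support of $\mu$.

Fix such an array. For $e\in\mathcal S$, $\rho>0$ and small $\tau$ we have the multipole expansion

$$
\|\rho e-\tau a\|=\sum_{l\ge0}\tau^l\rho^{1-l}T_l(e,a).\tag{3.1}
$$

Here $T_0=1$, and $T_l$ is a form of degree $l$ in $a$ that is invariant under simultaneous rotation of $e$ and $a$. By the first condition, $\sum_jp_j^*T_l(e,a_j)$ is independent of $e$ for $l\le K$.

The support of $\mu$ contains a sphere $R\mathcal S$ with $R>0$. On this sphere $T_l$ is a polynomial in $\langle e,a\rangle$ of degree exactly $l$, with leading coefficient $(-2)^l\binom{1/2}{l}\neq0$. Let $H$ be a spherical harmonic of degree $k\le K$. By the Funk–Hecke formula, $\int_{\mathcal S}T_l(e,Re')H(e')\,de'$ vanishes for $l<k$ and is a nonzero multiple of $H(e)$ for $l=k$.

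By the second condition, the functional $P\mapsto\int_{\mathcal S}P(Re')H(e')\,de'$ on polynomials of degree at most $K$ is a linear combination of evaluations at the sensors. We thus obtain vectors $w(H)\in\mathbb R^m$, linear in $H$, with

$$
\sum_jw_j(H)T_l(e,a_j)=\begin{cases}0,&l<k,\\-\tfrac12H(e),&l=k.\end{cases}\tag{3.2}
$$

Let $\mathcal P_K$ be the space of polynomial functions of degree at most $K$ on $\mathcal S$. For $q\in\mathcal P_K$ with harmonic components $q_0,\dots,q_K$, define

$$
p(\sigma,q):=p^*+\sum_{k=0}^K\sigma^{2(K-k)+1}w(q_k),\qquad d(\sigma,q):=m\sigma^{-2}p(\sigma,q).
$$

These ranges are positive for bounded $q$ and small $\sigma>0$.

### 3.1 Properties of the Valley of $f_d$

We first show that, after rescaling, the height of the valley is close to $q$.

**Proposition 3.1.** *Let $q^\circ\in\mathcal P_K$. There are analytic functions $\bar\rho(e,\sigma,q)\in[\frac12,2]$ and $G(e,\sigma,q)$, defined for $e\in\mathcal S$ and $(\sigma,q)$ near $(0,q^\circ)$, with*
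$$
\bar\rho(e,0,q)=1,\qquad G(e,0,q)=q(e),
$$
*and with the following property. For $\sigma>0$ and $d=d(\sigma,q)$, the unique minimizer of $f_d$ on the ray $\mathbb R_+e$ is $\sigma^{-2}\bar\rho e$. The value there is $m\sigma^{2K-3}G(e,\sigma,q)$ plus a term independent of $e$.*

*Proof.* Since $\sum_ja_j=0$, we have $f_d(\sigma^{-2}\rho e)=m\sigma^{-4}\Psi+\sum_j(\|a_j\|^2+d_j^2)$, where
$$
\Psi:=\rho^2-2\sum_jp_j(\sigma,q)\|\rho e-\sigma^2a_j\|.
$$
For $\rho\ge0$ we have $|\Psi-(\rho^2-2\rho)|\le C|\sigma|(1+\rho)$, uniformly in $e$ and $q$. For small $\sigma$ the minimum over $\rho$ is therefore attained only in $(\frac12,2)$. There $\Psi$ is analytic and $\partial_\rho^2\Psi=2+O(\sigma)$. So the minimizer $\bar\rho$ is unique and analytic, and it equals $1$ at $\sigma=0$.

By (3.1) and (3.2), uniformly for $\rho\in[\frac12,2]$,
$$
\Psi=\Psi_0(\rho,\sigma)+\sigma^{2K+1}\sum_{k=0}^K\rho^{1-k}q_k(e)+O(\sigma^{2K+2}),
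$$
where $\Psi_0$ is analytic, independent of $e$ and $q$, and $\Psi_0(\rho,0)=\rho^2-2\rho$. The minimum $c(\sigma)$ of $\Psi_0$ on this interval is analytic and is attained at $1+O(\sigma)$. Evaluating the expansion at this point and at $\bar\rho=1+O(\sigma)$ gives matching upper and lower bounds:
$$
\min_\rho\Psi=c(\sigma)+\sigma^{2K+1}q(e)+O(\sigma^{2K+2}).
$$
Hence $G:=\sigma^{-2K-1}(\min_\rho\Psi-c(\sigma))$ extends analytically to $\sigma=0$, with value $q(e)$. ∎

We now prescribe finitely many derivatives of the height exactly. Put $e^\circ=(0,\dots,0,1)$.

**Proposition 3.2.** *Let $\Lambda$ be a linear map from $C^\infty(\mathcal S)$ to a finite-dimensional space. Suppose that it depends on finitely many derivatives at $e^\circ$ and that its restriction to $\mathcal P_K$ is onto. Let $q^\circ\in\mathcal P_K$, put $b^\circ=\Lambda q^\circ$, and let $\mathcal N$ be a $C^\infty$ neighborhood of $q^\circ$.*

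*Then there are a compact set $D\subset\mathbb R^m_{++}$ and a nonempty open set $V\subset\mathbb R^n$, containing no sensor, with the following property. For every $y\in V$ there are a rotation $O$, a number $\gamma>0$, and families $d_b\in D$, $x_b:\mathcal S\to\mathbb R^n$ and $g_b\in\mathcal N$, jointly analytic in $e\in\mathcal S$ and $b$ near $b^\circ$, such that:*

1. *$x_b(e)$ is the unique minimizer of $f_{d_b}$ on $\mathbb R_+Oe$, and $x_{b^\circ}(e^\circ)=y$;*
2. *$f_{d_b}(x_b(e))-f_{d_b}^*=\gamma\,(g_b(e)-\min g_b)$;*
3. *$\Lambda g_b=b$.*

*If the weights $p_j^*$ are equal and $\eta>0$, then $D$ can be chosen so that every minimizer $x^*$ of every $f_d$, $d\in D$, satisfies*
$$
\big|\|x^*-a_j\|-d_j\big|\le\eta d_j,\qquad j=1,\dots,m.\tag{3.3}
$$

*Proof.* Let $\iota$ be a linear right inverse of $\Lambda|_{\mathcal P_K}$, and consider the equation
$$
\Lambda\big[G(O\,\cdot\,,\sigma,q^\circ+\iota c)\big]=b
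$$
for $c$. At $(O,\sigma)=(I,0)$ it reads $b^\circ+c=b$. The implicit function theorem gives an analytic solution $q=q(O,\sigma,b)$ for $O$ in a compact neighborhood $\mathcal O$ of $I$, $|\sigma|\le\sigma_1$, and $b$ in a compact neighborhood of $b^\circ$. Shrink these sets so that $G(O\,\cdot\,,\sigma,q)\in\mathcal N$.

Let $D$ consist of the resulting vectors $d(\sigma,q)$ with $\sigma_1/4\le\sigma\le\sigma_1$, and let
$$
V:=\{\lambda Oe^\circ:\ O\in\operatorname{int}\mathcal O,\ 2<\lambda\sigma_1^2<8\}.
$$
For small $\sigma_1$ this open set contains no sensor.

Given $y=\lambda Oe^\circ\in V$, consider the continuous function $\sigma\mapsto\sigma^{-2}\bar\rho(Oe^\circ,\sigma,q(O,\sigma,b^\circ))$. It is at most $2\sigma_1^{-2}$ at $\sigma_1$ and at least $8\sigma_1^{-2}$ at $\sigma_1/4$. Fix a value $\sigma$ at which it equals $\lambda$. With $q=q(O,\sigma,b)$, set
$$
d_b=d(\sigma,q),\qquad g_b(e)=G(Oe,\sigma,q),\qquad x_b(e)=\sigma^{-2}\bar\rho(Oe,\sigma,q)Oe.
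$$
The rays cover $\mathbb R^n$, so the three assertions follow from Proposition 3.1 with $\gamma=m\sigma^{2K-3}$.

For equal weights, both $d_j$ and $\|x^*-a_j\|$ equal $\sigma^{-2}$ up to a relative error of order $\sigma$. This gives (3.3) when $\sigma_1$ is small. ∎

We shall use the stereographic coordinates
$$
e(\xi)=\frac{(2\xi,\,1-\|\xi\|^2)}{1+\|\xi\|^2},\qquad\hat g(\xi):=(1+\|\xi\|^2)^Kg(e(\xi)),\qquad\xi\in\mathbb R^{n-1}.
$$
After division by $1+\|\xi\|^2$, the functions $1$, $\xi_i$ and $\|\xi\|^2$ are affine in $e$. Consequently,

$$
\|\xi\|^{2i}\xi^\alpha\in\{\hat q:q\in\mathcal P_K\}\qquad\text{whenever }i+|\alpha|\le K.\tag{3.4}
$$

The corresponding function $q$ takes the value $1$ at $-e^\circ$ if $i=K$, and $0$ otherwise.

## 4 Lower Bounds

Give the variables $s$ and $t$ the weights $2$ and $3$. The following polynomial is obtained by Hilbert's method, as explained in [14].

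**Lemma 4.1.** *There are $c\in(0,1]$ and a polynomial $M=s^6+t^4+(\text{terms of weight}<12)$ such that $M\ge c(1+s^6+t^4)$ and $M$ is not a sum of squares of polynomials.*

*Proof.* Put
$$
F_1=s^2(s^2-1)^2+t^2(t-1)^2,\qquad F_2=t(1-s^2)(t-s^2).
$$
The zeros of $F_1$ are the six points of $\{-1,0,1\}\times\{0,1\}$, and its Hessian is positive definite at each of them. The polynomial $F_2$ equals $1$ at $(0,1)$, vanishes to second order at the other five points, and has weight $11$. Thus $F_2/F_1$ is bounded below, and $M_0:=F_1+\kappa F_2\ge0$ for small $\kappa>0$.

Suppose that $M_0=\sum_ip_i^2$. Each $p_i$ has weight at most $6$, so it lies in the span of $1,s,s^2,s^3,t,st,t^2$. Hence $p_i(s,1)-p_i(s,0)$ is affine in $s$. It vanishes at $s=\pm1$, so $p_i(0,1)=p_i(0,0)=0$. This contradicts $M_0(0,1)=\kappa$.

The sums of squares from this span form a closed cone. So $M=M_0+\kappa'$ is not a sum of squares for small $\kappa'>0$. It is strictly positive and its part of highest weight is $s^6+t^4$, which gives the lower bound. ∎

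We can now prove the main result. Its last step adapts Scheiderer's idea [17] of rescaling a nonnegative polynomial that is not a sum of squares.

**Theorem 4.1** (no semidefinite formulation)**.** *Let $n\ge3$ and let the array be $4$-balanced. There is a compact set $D\subset\mathbb R^m_{++}$ on which* (LS) *has no exact semidefinite formulation. If the array is $4$-balanced with equal weights, then $D$ can also be required to satisfy* (3.3) *for any given $\eta>0$.*

*Proof.* **Step 1: the choice of $D$.** Take $K=4$ and write $\xi=(s,t,\zeta)$ with $\zeta\in\mathbb R^{n-3}$. Give the coordinates of $\zeta$ weight $6$. Let $\Lambda g$ be the part of weight at most $12$ of the Taylor series of $\hat g$ at $0$.

The map $\Lambda$ sends $\mathcal P_4$ onto the polynomials of weight at most $12$. Indeed, (3.4) supplies all the required monomials of degree at most four. The remaining ones are $s^5,s^4t,s^3t^2,s^6$. By (3.4) we may also use
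$$
\|\xi\|^2s^3,\quad\|\xi\|^2s^2t,\quad\|\xi\|^2st^2,\quad\|\xi\|^6,
$$
whose truncations are $s^5+s^3t^2$, $s^4t$, $s^3t^2$ and $s^6$.

Define $q^\circ\in\mathcal P_4$ by $\hat q^\circ=\|\xi\|^6+t^4+\|\zeta\|^2+\|\xi\|^8$. It is positive on $\mathcal S\setminus\{e^\circ\}$, and
$$
b^\circ=s^6+t^4+\|\zeta\|^2.
$$
For $g$ in a $C^7$-bounded neighborhood of $q^\circ$, Taylor's formula gives a uniform constant $C$ with
$$
|\hat g(\xi)-(\Lambda g)(\xi)|\le C\,b^\circ(\xi)^{13/12}\qquad\text{whenever }b^\circ(\xi)\le1.\tag{4.1}
$$
Let $c$ be as in Lemma 4.1. If $\Lambda g\ge cb^\circ$ pointwise, then (4.1) makes $g$ nonnegative on a fixed neighborhood of $e^\circ$. Outside that neighborhood $q^\circ$ has a positive minimum. We can therefore choose $\mathcal N$ so that (4.1) holds on $\mathcal N$ and
$$
g\in\mathcal N,\quad\Lambda g\ge cb^\circ\quad\Longrightarrow\quad g\ge0\text{ on }\mathcal S.\tag{4.2}
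$$
Take $D$ and $V$ from Proposition 3.2.

**Step 2: sums of squares with bounded derivatives.** Suppose that an exact formulation on $D$ exists, and let $U_1,\dots,U_N$ be as in Proposition 2.1. Choose $y\in V$ and a closed ball centered at $y$ near which all functions in these spaces are analytic. For small $\varepsilon>0$ put
$$
b_\varepsilon:=\varepsilon^{12}M(s/\varepsilon^2,t/\varepsilon^3)+\|\zeta\|^2.
$$
Then $b_\varepsilon\ge cb^\circ$, and $b_\varepsilon\to b^\circ$ as $\varepsilon\to0$. Write $d_\varepsilon,x_\varepsilon,g_\varepsilon$ for the objects that Proposition 3.2 associates with $y$ and $b_\varepsilon$. By (4.2), $\min g_\varepsilon\ge0$.

Write $f_{d_\varepsilon}-f_{d_\varepsilon}^*=\sum_i\phi_{i,\varepsilon}^2$ as in (2.2). The functions $\phi_{i,\varepsilon}$ are uniformly bounded on the ball because $D$ is compact. They lie in fixed finite-dimensional spaces, so their $C^4$ norms on the ball are uniformly bounded too. For $\xi=(s,t,0)$,
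$$
\hat g_\varepsilon(\xi)=(1+\|\xi\|^2)^4\Big(\min g_\varepsilon+\gamma^{-1}\sum_{i=1}^N\phi_{i,\varepsilon}\big(x_\varepsilon(e(\xi))\big)^2\Big).
$$
For small $\xi$ and $\varepsilon$, the point $x_\varepsilon(e(\xi))$ lies in the ball and its derivatives in $\xi$ are uniformly bounded. Hence
$$
\hat g_\varepsilon(s,t,0)=\sum_{i=0}^NH_{i,\varepsilon}(s,t)^2,
$$
where the $H_{i,\varepsilon}$ are uniformly bounded in $C^4$ on a fixed neighborhood of $0$.

**Step 3: rescaling.** By (4.1), uniformly on $[-1,1]^2$,
$$
\sum_{i=0}^N\big(\varepsilon^{-6}H_{i,\varepsilon}(\varepsilon^2s,\varepsilon^3t)\big)^2=M(s,t)+O(\varepsilon).
$$
By Taylor's formula, each function in parentheses differs by $O(\varepsilon^2)$ from a polynomial of degree at most three. The display shows that these polynomials are bounded on the square. They therefore converge along a subsequence, and their limits express $M$ as a sum of squares. This contradicts Lemma 4.1. ∎

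In the plane the valley is a curve. It still obstructs blocks of size two.

**Theorem 4.2** (no second-order cone formulation)**.** *Let $n=2$ and let the array be $2$-balanced. There is a compact set $D\subset\mathbb R^m_{++}$ on which* (LS) *has no exact second-order cone formulation.*

*Proof.* Take $K=2$ and $\hat q^\circ=\xi^4$. Let $\Lambda g$ be the cubic Taylor polynomial of $\hat g$ at $0$. This map is onto by (3.4), and $b^\circ=0$. Choose $\mathcal N$ so small that every $g\in\mathcal N$ with $\Lambda g=0$ is positive away from $e^\circ$.

Proposition 3.2 gives $D$ and $V$ such that each $y\in V$ is the unique minimizer of some $f_d$, $d\in D$. Moreover, $f_d-f_d^*$ vanishes to fourth order at $y$ along the regular curve $x_{b^\circ}$. So $\nabla^2f_d(y)$ is singular.

Suppose that (2.2) holds with $\dim U_i\le2$. After shrinking $V$ to a suitable disc, we may assume the following on $V$:

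- each nonzero $U_i$ equals $\beta_i\operatorname{span}\{1,\psi_i\}$, where $\beta_i,\psi_i$ are analytic and $\beta_i$ has no zero;
- each $\nabla\psi_i$, and each $\det(\nabla\psi_i,\nabla\psi_l)$, vanishes either identically or nowhere.

Fix $y\in V$ and the corresponding $d$. Every summand in (2.2) vanishes at $y$, so on $V$
$$
f_d-f_d^*=\sum_{i\in I}c_i\beta_i^2(\psi_i-\psi_i(y))^2,
$$
where $c_i>0$ and $\nabla\psi_i\ne0$ for $i\in I$. Since the Hessian at $y$ is singular, these gradients are parallel at $y$, and hence throughout $V$. The functions $\psi_i$, $i\in I$, are then all constant on one curve through $y$. This contradicts the uniqueness of the minimizer. ∎

From dimension four on, a single instance defeats the whole moment hierarchy.

**Theorem 4.3** (no finite convergence)**.** *Let $n\ge4$ and let the array be $6$-balanced. There is $d\in\mathbb R^m_{++}$ for which $f_d$ has a unique minimizer and no moment relaxation is exact.*

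*Proof.* Take $K=6$ and write $\xi=(\xi',\zeta)$ with $\xi'\in\mathbb R^3$. Let $M_1(\xi')$ be a positive definite sextic form that is not a sum of squares, such as the Motzkin form plus a small positive multiple of $\|\xi'\|^6$. Put
$$
\hat q^\circ=M_1(\xi')+\|\zeta\|^2+\|\xi\|^{12}.
$$
Let $\Lambda g$ be the Taylor polynomial of $\hat g$ of degree six. This map is onto by (3.4). Near $0$, the polynomial $b^\circ=M_1+\|\zeta\|^2$ is at least a positive multiple of $\|\xi\|^6$, so it dominates the Taylor remainder. For small $\mathcal N$, every $g\in\mathcal N$ with $\Lambda g=b^\circ$ is thus positive away from $e^\circ$. Proposition 3.2 gives an instance with a unique minimizer $y$, which is not a sensor.

If a moment relaxation were exact, part 1 of Proposition 2.1 would express $f_d-f_d^*$ as a sum of squares of polynomials in $(x,\mathbf u(x))$. These functions are analytic near $y$. Hence $\hat g_{b^\circ}(\xi',0)=M_1(\xi')+O(\|\xi'\|^7)$ would be a sum of squares of analytic functions. Their cubic terms would express $M_1$ as a sum of squares, a contradiction. ∎

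## 5 Sharpness of the Thresholds

The case $n=1$ is elementary. The sensors divide the line into closed intervals $I_i$, on which $f_d(x)=mx^2+\beta_i(d)x+\gamma_i(d)$. The standard disjunctive formulation minimizes $\sum_i(ms_i+\beta_ix_i+\gamma_i\lambda_i)$ subject to
$$
\sum_i\lambda_i=1,\qquad\begin{pmatrix}\lambda_i&x_i\\x_i&s_i\end{pmatrix}\succeq0,\qquad\lambda_i\inf I_i\le x_i\le\lambda_i\sup I_i,
$$
with infinite bounds omitted. It is exact for all ranges. The moment relaxation of order $m$ is exact too, by (5.1) below, since every nonnegative function on $\{\pm1\}^m$ is the square of a multilinear polynomial.

**Lemma 5.1.** *Let $n\in\{2,3\}$ and $d\in\mathbb R^m_{++}$. A minimizer $y$ of $f_d$ is not a sensor, and $\nabla^2f_d(y)\ne0$.*

*Proof.* By convexity of the norms,
$$
f_d(a_j+v)+f_d(a_j-v)-2f_d(a_j)\le2m\|v\|^2-4d_j\|v\|.
$$
The right side is negative for small $v\neq0$, so $y$ is not a sensor.

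By Pizzetti's formula, the mean of $f_d$ on a small sphere of radius $r$ about $y$ is $\sum_{k\ge0}c_kr^{2k}\Delta^kf_d(y)$, with $c_0=1$ and $c_k>0$. Suppose that $\Delta f_d(y)=0$.

For $n=2$ we have $\Delta^2f_d(y)=-2\sum_jd_j\|y-a_j\|^{-3}<0$. The mean is then less than $f_d(y)$ for small $r$, which is impossible.

For $n=3$ we have $\Delta^2f_d=0$ near $y$, so the mean equals $f_d(y)$. Then $f_d$ is constant near $y$, and by analyticity on the whole complement of the sensors. This contradicts coercivity. ∎

Put $\bar x(\mathbf u)=\frac1m\sum_j(a_j+d_ju_j)$. Completing the square gives
$$
E_d(x,\mathbf u)-f_d^*=m\|x-\bar x(\mathbf u)\|^2+P(\mathbf u),\tag{5.1}
$$
where $P$ is a quadratic polynomial that is nonnegative on $\mathcal S^m$ and depends continuously on the data. For $n\in\{2,3\}$, its zeros on $\mathcal S^m$ are the points $\mathbf u(y)$, where $y$ minimizes $f_d$.

At $(y,\mathbf u(y))$, the Hessian of $E_d$ on $\mathbb R^n\times\mathcal S^m$ has the invertible diagonal blocks $2mI$ and $\operatorname{diag}(2d_j\|y-a_j\|I)$. Its two Schur complements are the Hessians of $P|_{\mathcal S^m}$ and of $f_d$. These therefore have the same corank, which is at most $n-1$ by Lemma 5.1.

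The next auxiliary fact is proved by the method that Enciso and Peralta-Salas [5] use for point charges.

**Lemma 5.2.** *If $n=2$, $d\in\mathbb R^m_{++}$ and the sensors do not all coincide, then $f_d$ has finitely many minimizers.*

*Proof.* By Lemma 5.1 and the implicit function theorem, the compact set of minimizers is locally contained in an analytic arc. By analyticity it is locally either one point or the whole arc. If it is infinite, it therefore has a component $\Gamma$ that is a closed analytic curve, and $\Gamma$ is semialgebraic.

Identify $\mathbb R^2$ with $\mathbb C$ and put the centroid at $0$. Up to a constant, $f_d(z)=m|z|^2-2\sum_jd_j|z-a_j|$. In this sum merge coincident sensors by adding their ranges. At least two of the distinct positions are nonzero, say $a_1$ and $a_2$. On $\Gamma$ put $w=\bar z$, $r_j=|z-a_j|$ and $u_j=(z-a_j)/r_j$. Then
$$
r_j^2=(z-a_j)(w-\bar a_j),\qquad u_j^2=\frac{z-a_j}{w-\bar a_j},
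$$
and optimality gives
$$
mz=\sum_jd_ju_j,\qquad mw=\sum_jd_ju_j^{-1},\qquad mzw-2\sum_jd_jr_j=\text{const}.\tag{5.2}
$$
These analytic functions generate a field of transcendence degree one over $\mathbb C$. We may thus regard them as meromorphic functions on a compact connected Riemann surface. We claim that $u_1/u_2$ has no pole.

Where $z$ and $w$ are finite, a pole of $u_j$ requires $w=\bar a_j$. At most one $u_j$ can then have a pole, and the first identity in (5.2) excludes this. The second identity excludes poles of $u_j^{-1}$ in the same way.

Where $z$ has a pole, $w$ must vanish. Otherwise $zw$ would have a pole of higher order than every $r_j$, contrary to the third identity. So $(u_1/u_2)^2=\bar a_2/\bar a_1$ at such a point. Similarly, $(u_1/u_2)^2=a_1/a_2$ at a pole of $w$.

Thus $u_1/u_2$ is constant. The injective map $z\mapsto(z-a_1)/(z-a_2)$ then sends the closed curve $\Gamma$ into a ray, which is impossible. ∎

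Corank one reduces the local analysis to one variable, where degree bounds can be expected from [16]. The use of a matrix Positivstellensatz to make such bounds uniform follows Helton and Nie [8]. We need the following case of the theorem of Scherer and Hol [18]. *A symmetric polynomial matrix that is positive definite on $\mathcal S^m$ equals $Y^TY+\sum_jh_jZ_j$ for some polynomial matrices $Y$ and $Z_j$.*

**Proposition 5.1.** *Let $n=2$, and let $P_\nu\to P_\infty$ be polynomials of bounded degree with minimum $0$ on $\mathcal S^m$. Suppose that $P_\infty|_{\mathcal S^m}$ has finitely many zeros, each with Hessian of corank at most one. Then there is $r$ such that, for all large $\nu$,*
$$
P_\nu=\sum_ip_i^2+\sum_j\lambda_jh_j
$$
*with all terms of degree at most $2r$.*

*Proof.* We drop the index $\nu$, take it large, and mark limits by $\infty$. A sequence of polynomials *converges* if the degrees are bounded and the coefficients converge. A sequence of analytic functions *converges* if it does so uniformly on a fixed complex neighborhood. All functions below are real at real arguments.

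**Step 1: a local normal form.** Near the zeros of $P_\infty$ on $\mathcal S^m$, put
$$
\tilde P(\mathbf u):=P(u_1/\|u_1\|,\dots,u_m/\|u_m\|)+\sum_jh_j^2\ge0.
$$
The $h_j$ are part of a local coordinate system. Treating the monomials of $P$ one at a time, we get $P-\tilde P=\sum_j\lambda_jh_j$ with convergent analytic $\lambda_j$. The function $\tilde P_\infty$ has the same isolated zeros, and its Hessians in $\mathbb R^{2m}$ have corank at most one there.

Choose linear coordinates $(t,z)\in\mathbb R\times\mathbb R^{2m-1}$ such that $t$ separates the zeros $(t_\alpha,z_\alpha)$ and is nonzero on each nontrivial Hessian kernel. Then $\nabla_z^2\tilde P_\infty\succ0$ at the zeros. On the union $\Omega$ of small disjoint complex discs about the $t_\alpha$, the equation $\nabla_z\tilde P=0$ has a convergent solution $z=\varphi(t)$ with $\varphi_\infty(t_\alpha)=z_\alpha$.

The function $g(t):=\tilde P(t,\varphi(t))$ is nonnegative for real $t$. Its limit has isolated zeros of even orders $2k_\alpha$ at the $t_\alpha$, and no other zeros if the discs are small. By Hurwitz's theorem, $g=\theta w$, where $w$ is a monic real polynomial converging to $\prod_\alpha(t-t_\alpha)^{2k_\alpha}$, and $\theta$ converges with $\theta_\infty(t_\alpha)>0$.

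The real roots of $w$ have even multiplicity. Taking half of them, and one root from each conjugate pair, gives a monic polynomial $\pi_1+i\pi_2$ with
$$
w=\pi_1^2+\pi_2^2,\qquad\pi_1\to\prod_\alpha(t-t_\alpha)^{k_\alpha},\qquad\pi_2\to0.
$$

By Hermite's integral formula, division of a convergent analytic function on $\Omega$ by $w$ or $w^2$ gives a convergent quotient and a convergent polynomial remainder. Write $\varphi=\psi+w\chi$ in this way and put $v=z-\psi(t)$. The change of coordinates to $(t,v)$ and its inverse are convergent polynomial maps.

Taylor's formula gives $\tilde P=\theta w+(v-w\chi)^TB(v-w\chi)$ with a convergent symmetric matrix $B$. After shrinking $\Omega$ we obtain
$$
P=Aw+v^TBv+\sum_j\lambda_jh_j\qquad\text{on }\Omega\times\{\|v\|<\delta\},\tag{5.3}
$$
where $A=\theta-2\chi^TBv+w\chi^TB\chi$. At the zeros, $A_\infty>0$ and $B_\infty\succ0$.

**Step 2: a polynomial identity.** Let $\mathfrak a$ be the ideal of analytic functions whose Taylor coefficients in $v$ of order at most two are divisible by $w^2$. Truncate $A$, $B$ and the $\lambda_j$ at order two in $v$, and reduce their coefficients modulo $w^2$. This replaces them by convergent polynomials that are congruent to them modulo $\mathfrak a$. The limiting values at the zeros do not change.

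The resulting error in (5.3) is a convergent polynomial in $\mathfrak a$. All roots of $w$ lie in $\Omega$, so its coefficients of order at most two in $v$ are divisible by $w^2$ as polynomials. The error therefore equals $w^2A_1+v^TB_1v$ with convergent polynomials $A_1$ and $B_1$, where $B_1$ is symmetric and vanishes at $v=0$.

Absorb $wA_1$ into $A$ and $B_1$ into $B$. With $p:=(\pi_1,\pi_2,v)$ and $C:=\operatorname{diag}(A,A,B)$, we get an identity of convergent polynomials
$$
P=p^TCp+\sum_j\lambda_jh_j.\tag{5.4}
$$
On $\mathcal S^m$ the vector $p_\infty$ vanishes exactly at the zeros of $P_\infty$, and $C_\infty\succ0$ there.

**Step 3: a uniform degree.** At every other point of $\mathcal S^m$ we have $p_\infty^TC_\infty p_\infty=P_\infty>0$. Adding $\kappa(\|p\|^2I-pp^T)$ to $C$ preserves (5.4). The added matrix is positive semidefinite, and its kernel is $\mathbb Rp$ when $p\neq0$. So at each point of $\mathcal S^m$ the new $C_\infty$ is positive definite for large $\kappa$. By compactness one $\kappa$ works everywhere.

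Let $C_1,\dots,C_L$ be a basis of a finite-dimensional space of symmetric polynomial matrices that contains all the matrices $C$. For small $\epsilon>0$, the finitely many matrices $C_\infty\pm\epsilon C_l$ are positive definite on $\mathcal S^m$. Fix a Scherer–Hol representation for each of them. For large $\nu$, the matrix $C$ is a convex combination of them, so it has a representation of bounded degree. Substituting it in (5.4) proves the claim. ∎

**Theorem 5.1** (uniform exactness in the plane)**.** *Let $n=2$ and fix $m$. Let $\mathcal K$ be a compact set of data $(a_1,\dots,a_m,d)$, each with positive ranges and with sensors that do not all coincide. Then one moment relaxation is exact for every instance in $\mathcal K$.*

*Proof.* Otherwise, for each $\nu$ there is an instance in $\mathcal K$ with no identity (2.1) of order $\nu$. Pass to a convergent subsequence. By Lemmas 5.1 and 5.2, the corresponding polynomials $P$ in (5.1) satisfy the hypotheses of Proposition 5.1. That proposition and (5.1) give identities (2.1) of bounded order, a contradiction. ∎

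**Theorem 5.2** (finite convergence in space)**.** *Let $n=3$ and $d\in\mathbb R^m_{++}$. If $f_d$ has finitely many minimizers, then some moment relaxation is exact for this instance.*

*Proof.* At each zero of $P|_{\mathcal S^m}$ the Hessian has corank at most two. By the splitting lemma, $P$ is locally a sum of squares of analytic coordinates plus a nonnegative analytic germ in at most two variables. Every such germ is a sum of squares of analytic germs [4].

We now apply Scheiderer's local–global principle [15, Corollary 3.17]. On an affine real variety whose set of real points is compact, a nonnegative regular function with finitely many real zeros is a sum of squares, provided it is one in the completed local ring at each of those zeros. Hence $P$ is a sum of squares modulo the $h_j$, and (5.1) gives (2.1). ∎

By Theorem 4.1, the order in Theorem 5.2 cannot in general be bounded, even for a fixed array and a compact set of ranges that includes the instances constructed there. Indeed, those instances can be taken to have finitely many minimizers after an arbitrarily small perturbation of $d$, as the next remark shows.

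**Remark 5.1.** After subtracting $\|d\|^2$, both $f_d^*$ and the value of a fixed moment relaxation are finite concave functions of $d$. They are therefore continuous. For the arrays of Theorem 4.1, every order is thus inexact on a nonempty open set of ranges that meets $D$.

Almost every $d$ in this set is a point of differentiability of $f_d^*$. At such a point every minimizer satisfies $2(d_j-\|x^*-a_j\|)=\partial f_d^*/\partial d_j$. A $4$-balanced array lies in no hyperplane, so these distances determine $x^*$, and the minimizer is unique.

## 6 Examples

We close with arrays to which the lower bounds apply.

**Regular polygons.** The vertices of a regular $m$-gon are $K$-balanced for $m\ge2K+1$, with equal weights and $\mu$ uniform on the circumcircle. Indeed, a trigonometric polynomial of degree at most $K$ is determined by its values at the vertices, and its mean is their average. Theorem 4.2 therefore applies to the regular pentagon.

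**Spherical arrays.** Suppose that the sensors lie on a sphere about their centroid and carry a positive cubature rule of degree $2K$. Applying the rule to $P^2$ verifies the second condition of Definition 3.1. In particular, spherical $2K$-designs are $K$-balanced with equal weights. They exist for all $n$ and $K$ [19], which provides arrays for Theorem 4.3.

In $\mathbb R^3$, take the 12 vertices of a regular icosahedron and the 20 vertices of the dual dodecahedron, placed on one sphere. These points carry a rule of degree nine, with respective weights $25/840$ and $27/840$ [11]. Each of the two sets is a $5$-design, so equal weights also satisfy the first condition for $K=4$. Theorem 4.1 thus holds for these 32 sensors with arbitrarily small relative range errors.

**Grids.** The weights $(\frac1{12},\frac16,\frac12,\frac16,\frac1{12})$ on $\{-2,\dots,2\}$ reproduce the standard Gaussian moments up to order four. No nonzero polynomial of degree at most four vanishes on $\{-2,\dots,2\}^n$. This grid is therefore $4$-balanced, with product weights.

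**Random arrays.** The experiments of [10] draw the sensors uniformly from a square. The next statement covers this model in every dimension $n\ge2$.

**Proposition 6.1.** *Let $a_1,a_2,\dots$ be independent samples from a distribution whose mean exists and lies in the interior of its support. For every $K$, almost surely, the array $a_1,\dots,a_m$ is $K$-balanced about its centroid for all sufficiently large $m$.*

*Proof.* Let $\mathcal B$ be a closed ball about the mean that is contained in the support. Let $\mu_m$ be uniform on the translate of $\mathcal B$ centered at the centroid. Almost surely the centroids converge to the mean and the samples are dense in $\mathcal B$.

For large $m$, every nonzero polynomial $P$ of degree at most $K$ that is nonnegative at $a_1,\dots,a_m$ has $\int P\,d\mu_m>0$. Otherwise a normalized subsequence of counterexamples would converge to a nonzero polynomial that is nonnegative on $\mathcal B$ and has nonpositive integral there.

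Applying this to $\pm P$ gives the second condition of Definition 3.1. By duality, it also places the functional $P\mapsto\int P\,d\mu_m$ in the interior of the cone generated by the evaluations at the sensors. An interior point of a finitely generated cone is a combination of all the generators with positive weights. This gives the first condition. ∎

Our lower bounds concern exactness. They do not estimate the relaxation gap, and they do not cover programs whose constraints vary with the ranges. The order in Theorem 5.1 depends on $m$ and $\mathcal K$, and the proof gives no explicit value. We do not know whether it can be bounded in terms of $m$ alone.
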